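\documentclass[12pt,a4paper,leqno]{article}

\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheoremstyle{break}{}{}{\itshape}{}{\bfseries}{}{\newline}{}
\theoremstyle{break}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\de}{\mathop{}\!\mathrm{d}}
\newcommand{\lv}{\underline{v}}
\newcommand{\lV}{\underline{V}}
\newcommand{\g}{\gamma}
\newcommand{\e}{\varepsilon}
\newcommand{\obs}{\Pi^{\mathrm{obs}}}

\title{On Common Support and the Failure of the \\ First-Order Approach in Dynamic Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

We ask whether the first-order approach of \citet[hereafter ES]{ES07} and \citet[hereafter PST]{PST} can work when agents learn their valuations over three or more dates. \citet{BP} find that ES's regularity assumptions exclude a common support that is bounded below, but that with two dates it is enough to assume a monotone virtual value. We show that with more dates no such repair exists. Throughout, types are Markov and independent across agents, transitions have common support and are strictly ordered by stochastic dominance, and the seller's unit cost lies inside the support.

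First, suppose that some agent's transition density does not vanish as his second-date type approaches the bottom of its support. This is true whenever transition densities are continuous and positive on a compact type space. Then no incentive compatible mechanism maximizes virtual surplus, or comes arbitrarily close to doing so. This holds for every prior, every degree of persistence, any number of agents, and a finite or infinite horizon. Second, with one agent, a finite horizon, and smooth positive transition densities on a compact interval, the irrelevance result of ES fails for every prior: the seller would earn strictly more if she could observe the agent's orthogonalized shocks. Third, we solve the one-agent, three-date sequential screening problem for affine transitions that satisfy two monotonicity conditions. The optimal mechanism pools low interim reports and distorts trade after them.

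A seller faces $n \geq 1$ agents at dates $t = 1, \ldots, T$, where $3 \leq T \leq \infty$. At each date she can produce one unit at cost $c$. Valuations and costs at date $t$ carry a weight $\delta_t \geq 0$, where $\sum_t \delta_t < \infty$ and $\delta_t > 0$ for some $t \geq 3$. An agent who has type $V_t$ and receives the unit with probability $q_t$ at each date $t$ gets $\sum_t \delta_t V_t q_t$, less his payments. Geometric weights give a model of repeated sales. Putting all the weight on date $T$ gives the sequential screening model of \citet{CL} and ES, with several rounds of learning.

The agents' type processes are independent and need not be identical. We describe one of them. The initial type $V_1 = v$ has distribution $F$ on a compact interval $[\lv, \bar v]$, with a continuous density $f$ that is positive in the interior. For $t \geq 2$, given $V_{t-1} = x$, the type $V_t$ has distribution $H_t(\cdot | x)$ on $(\lV, \bar V)$, where
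\[
 -\infty \leq \lV < c < \bar V \leq \infty .
\]
The function $H_t$ is jointly continuously differentiable, and
\[
 h_t(y|x) = \frac{\partial H_t(y|x)}{\partial y} > 0,
 \qquad
 b_t(y|x) = -\frac{\partial H_t(y|x)}{\partial x} > 0
\]
for all $y$ in $(\lV, \bar V)$. Here $x$ ranges over $[\lv, \bar v]$ if $t = 2$ and over $(\lV, \bar V)$ otherwise. We also assume that $\sum_{t \geq r} \delta_t \E [\,|V_t| \mid V_r = x]$ is finite for all $r$ and $x$. These assumptions are maintained throughout.

A mechanism specifies allocation probabilities and payments as measurable functions of the reports made so far. It is \emph{incentive compatible} if, when the others are truthful, each agent finds it optimal to be truthful from each date onward, whatever his current type and past reports.\footnote{Types are Markov and supports are common, so an agent who has lied faces the same problem as an agent who made the same reports truthfully. Expected payments under truthful continuation are assumed to be well defined and finite.} Agents observe only their own types, and they need a nonnegative expected payoff only at date $1$. Revealing more to the agents, or adding later participation constraints, could only hurt the seller. Let $\Pi$ be the supremum of her expected profit.

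Define the impulse responses and the virtual value by
\[
 \g_t(x,y) = \frac{b_t(y|x)}{h_t(y|x)},
 \qquad
 I_t = \prod_{\tau = 2}^{t} \g_\tau (V_{\tau - 1}, V_\tau),
 \qquad
 \psi_t = V_t - \eta(v) I_t,
\]
where $\eta = (1 - F)/f$ and $I_1 = 1$. By the envelope formula, profit equals the expected virtual surplus $\E \sum_t \delta_t \sum_i (\psi_{it} - c) q_{it}$, less the payoffs of the lowest initial types. Hence
\[
 \Pi \leq \bar \Pi := \E \sum_t \delta_t \max \{ 0, \psi_{1t} - c, \ldots, \psi_{nt} - c \}.
\]
The first-order approach sells to the agent with the highest virtual value whenever it exceeds $c$, and then verifies that this rule can be implemented. Our first result uses one further condition, which says that an agent can recover from the worst interim news.

\begin{enumerate}[label = R., ref = R]
 \item \label{it:R} $\liminf_{x \downarrow \lV} h_3(y|x) > 0$ for every $y$ in $(\lV, \bar V)$.
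\end{enumerate}

\begin{prop}[Impossibility of the first-order approach] \label{res:foa}
If \ref{it:R} holds for at least one agent, then $\Pi < \bar \Pi$. In particular, no incentive compatible mechanism maximizes expected virtual surplus.
\end{prop}

The reason is easiest to see with one agent, a single sale at date $3$, and positive densities on a compact interval. Under common support, $H_2(\lV | v) = 0$ for every $v$, so $\g_2(v, \lV) = 0$. After the lowest interim report, the virtual value is therefore the true value, and the first-order rule trades efficiently. This is the familiar property of no distortion at the bottom. After any interior report, the rule trades less. Thus the lowest interim type receives the best option, and any price that he accepts for it attracts the types above him. With repeated sales, one might hope to separate these types through the date-$2$ allocation, but their values are below $c$, so none of them is served. With only two dates, the agent has no future at date $2$, and the problem does not arise.

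Proposition~\ref{res:foa} does not require a bounded support. The first-order approach is valid for a Gaussian autoregression with positive persistence and a monotone hazard rate, and there \ref{it:R} fails. But take any process, a type $x_0$, and $\e \in (0,1)$, and replace $H_3(\cdot | x)$ by
\[
 (1 - \e) H_3(\cdot | x) + \e H_3(\cdot | x_0).
\]
The maintained assumptions still hold, and so does \ref{it:R}. Hence an arbitrarily small chance that one agent's type is redrawn invalidates the first-order approach in every model of this class.

We turn to irrelevance. The orthogonalized shocks $s_t = H_t(V_t | V_{t-1})$ are independent and uniform, and they are independent of $v$. Let $\obs$ be the supremum of the seller's profit when she observes these shocks and can contract on them, so that only $v$ is private. Then $\Pi \leq \obs \leq \bar \Pi$. ES show that $\Pi = \obs$ in their regular two-date model. Proposition~\ref{res:foa} rules this out whenever \ref{it:R} holds and $\obs = \bar \Pi$. It leaves open the possibility that, for irregular priors, the two profits fall short of $\bar \Pi$ by the same amount. We exclude this for one agent under the following smoothness condition, which implies \ref{it:R}.

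\begin{enumerate}[label = S., ref = S]
 \item \label{it:S} $[\lv, \bar v] = [\lV, \bar V] = [0,1]$. Each $H_t$ is twice continuously differentiable on $[0,1]^2$. For all $x$ in $[0,1]$, we have $h_t(y|x) > 0$ for $y$ in $[0,1]$ and $b_t(y|x) > 0$ for $y$ in $(0,1)$.
\end{enumerate}

\begin{prop}[Impossibility of irrelevance] \label{res:irrelevance}
Suppose that there is one agent, $3 \leq T < \infty$, $\delta_T > 0$, and \ref{it:S} holds. Then $\Pi < \obs$ for every prior $F$.
\end{prop}

No hazard rate or monotonicity condition is used, and the proof does not solve either problem. If a mechanism is incentive compatible with private shocks and its final allocation responds to the last shock, then its constraints are strictly slack once the shocks are observed. We use this slack to show that a mechanism earning $\obs$ must maximize surplus less a multiple of the impulse response, with a multiplier that depends on $v$. A positive multiplier violates incentives at the bottom of the date-$2$ support. A negative multiplier violates them at the top. So trade must be efficient, which is never optimal.

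Proposition~\ref{res:irrelevance} is consistent with the theorem of \citet{ES17}, which says that the agent earns no extra rent under a \emph{given} implementable rule. The privacy of the shocks hurts the seller because it restricts the rules that she can implement.

Our last result describes what replaces the first-order rule in a tractable case. Let $T = 3$, and write $(v, w, y)$ for $(V_1, V_2, V_3)$. Call the transitions \emph{affine} if each $H_t(y|x)$ is affine in $x$, so that $b_t(y|x) = b_t(y)$. Define
\[
 J(v,w,y) = \frac{h_2(w|v)}{\eta(v)} \cdot \frac{y - c}{\g_3(w,y)} - b_2(w),
\]
which has the sign of $\psi_3 - c$. Let $a(v,y)$ be the largest maximizer of $\int_a^1 J(v,w,y) \de w$ over $a$ in $[0,1]$.

\begin{prop}[Pooling at the bottom] \label{res:solution}
Suppose that there is one agent, $T = 3$, $(\delta_1, \delta_2, \delta_3) = (0,0,1)$, \ref{it:S} holds, and the transitions are affine. Suppose that, over $(0,1)$, $\eta(v) \g_2(v,w)$ is weakly decreasing in $v$ and $(y - c)/\g_3(w,y)$ is strictly increasing in $y$. Then selling if and only if $w > a(v,y)$ is optimal among all mechanisms, including random ones. For each $v$ in $(0,1)$, there exist $w^* > 0$ and $p^* > c$ such that every interim report in $(0, w^*)$ receives the option to buy at price $p^*$.
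\end{prop}

In effect, the seller solves a separate monopoly problem in the interim type for each final valuation. The hypotheses hold, for all $c$ and $\rho$ in $(0,1)$, if $F$ is uniform and $h_t(y|x) = 1 + \rho (2x - 1)(2y - 1)$. In this example the pool does not disappear with persistence. As $\rho \to 0$, it converges to the bottom three quarters of the interim types.

PST are aware that impulse responses vanish at the endpoints of a bounded support, so that the first-order rule need not be monotone in past reports. Monotonicity is only a sufficient condition for implementability, however, and they show by example that it can be dispensed with.\footnote{See their Example 6, which uses transitions of the form just given. Our argument relies on $\lV < c$, so it does not apply to repeated sales in which even the lowest type is served.} Proposition~\ref{res:foa} shows that implementability itself fails under \ref{it:R}. The closest negative results concern discrete types. \citet{BL} show that the first-order approach generically fails when types are highly persistent. \citet{KS} show that irrelevance fails when the initial type is discrete, because the agent can coordinate his lies across dates. Their observation underlies the first step of our proof of Proposition~\ref{res:irrelevance}. Our results hold with a continuum of types and at any level of persistence.\footnote{\citet{GPT} and \citet{Yang} study dynamic screening without the first-order approach. The ironing in Proposition~\ref{res:solution} is in the spirit of \citet{Myerson} and \citet{Toikka}. The boundary argument in Proposition~\ref{res:foa} builds on the observation of \citet{BP} that common support restricts impulse responses near the bottom.} They do not bound the size of the gaps, and we have not extended Proposition~\ref{res:irrelevance} to several agents when $\obs < \bar \Pi$.

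\appendix
\section{Proofs}

\subsection{Incentive constraints}

Fix an agent. His \emph{reduced form} $q_t$ is his probability of receiving the unit at date $t$, as a function of his own reports, when the others are truthful. All densities are positive, so ``almost surely'' and ``almost everywhere'' coincide for functions of finitely many types.

For $r \leq t$, write $V_t = u_{r,t}(x,s)$ for the date-$t$ type generated by $V_r = x$ and the shocks $s$. By the implicit function theorem, $u_{r,t}$ is continuously differentiable in $x$, with derivative
\[
 I_{r,t} = \prod_{\tau = r+1}^{t} \g_\tau (V_{\tau - 1}, V_\tau) > 0 .
\]
Let $m_r(x) = \sum_{t \geq r} \delta_t \E [V_t \mid V_r = x]$. By Tonelli's theorem,
\begin{equation} \label{eq:m}
 m_r(x') - m_r(x) = \int_x^{x'} \E \Big[ \sum_{t \geq r} \delta_t I_{r,t} \Bigm| V_r = z \Big] \de z .
\end{equation}
Given the reports before date $r$, let $W_r(x)$ be the truthful continuation payoff of type $x$, and let
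\[
 D_r(x) = \E \Big[ \sum_{t \geq r} \delta_t I_{r,t}\, q_t \Bigm| V_r = x \Big],
\]
where reports are truthful from date $r$ onward. When the initial report $v$ is fixed, we write $D(w,y)$ for $D_3(y)$ after the reports $(v,w)$. The next lemma gives the envelope formula and the integral monotonicity condition of PST. We include a proof to cover our assumptions.

\begin{lem} \label{res:envelope}
In an incentive compatible mechanism, $W_r$ is locally absolutely continuous, with $W_r' = D_r$ almost everywhere. Moreover, for all $v$, $\hat w$, and $w$,
\begin{equation} \label{eq:IM}
 \int_{\hat w}^{w} \Big( \delta_2 [ q_2(v,z) - q_2(v, \hat w) ] + \int b_3(y|z) [ D(z,y) - D(\hat w, y) ] \de y \Big) \de z \geq 0 .
\end{equation}
\end{lem}

\begin{proof}
Type $x'$ can compute his shocks and send the reports $u_{r,t}(x,s)$ that type $x$ would send. Let $q_t^x(s)$ be the resulting allocation. Then
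\begin{equation} \label{eq:mimic}
 W_r(x') - W_r(x) \geq \E \sum_{t \geq r} \delta_t [ u_{r,t}(x',s) - u_{r,t}(x,s) ]\, q_t^x(s).
\end{equation}
Using this inequality in both directions gives $0 \leq W_r(x') - W_r(x) \leq m_r(x') - m_r(x)$ for $x < x'$. So $W_r$ is locally absolutely continuous. By \eqref{eq:m}, the map $z \mapsto (\delta_t \partial u_{r,t}(z, \cdot)/\partial z)_{t \geq r}$ is locally integrable as a map into $L^1$. By Lebesgue's differentiation theorem for vector-valued functions, for almost every $x$ the right side of \eqref{eq:mimic} has derivative $D_r(x)$ at $x' = x$. Both sides vanish at $x' = x$, so $W_r'(x) = D_r(x)$ almost everywhere.

Now let type $w$ report $\hat w$ at date $2$ and be truthful afterward. By the formula for $W_3'$ and Tonelli's theorem, his payoff exceeds $W_2(\hat w)$ by
\[
 \delta_2 (w - \hat w) q_2(v, \hat w) + \int D(\hat w, y) [ H_3(y | \hat w) - H_3(y|w) ] \de y .
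\]
This is at most $W_2(w) - W_2(\hat w) = \int_{\hat w}^w D_2(z) \de z$. Since $D_2(z) = \delta_2 q_2(v,z) + \int b_3(y|z) D(z,y) \de y$, we get \eqref{eq:IM}.
\end{proof}

Integration by parts gives $\E W_1(v) = W_1(\lv) + \E [\eta(v) D_1(v)]$. Subtracting the agents' payoffs from total surplus gives the profit formula in the text. Since $W_1$ is increasing, we may normalize $W_1(\lv) = 0$ for each agent.

\begin{lem} \label{res:limit}
There is a sequence of incentive compatible mechanisms whose allocation rules converge almost surely to a rule $q$ with expected virtual surplus $\Pi$. For almost every $(v, \hat w)$, each reduced form of $q$ satisfies \eqref{eq:IM} for all $w$.
\end{lem}

\begin{proof}
Take normalized incentive compatible mechanisms whose profits converge to $\Pi$. Their allocation rules are bounded in $L^2$, where date $t$ is given weight $2^{-t}$. By weak compactness and Mazur's lemma, some convex combinations of the tails of the sequence converge in $L^2$, and along a subsequence they converge almost surely. These combinations are incentive compatible, and their profits converge to $\Pi$. By \eqref{eq:m}, $\sum_t \delta_t |\psi_t - c|$ is integrable, so the limit has expected virtual surplus $\Pi$.

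For almost every $(v, \hat w)$, the reduced forms converge almost surely conditional on $v$, and also conditional on $(v, \hat w)$. The two allocation terms in \eqref{eq:IM} are each dominated by the corresponding term for $q \equiv 1$, which is integrable by \eqref{eq:m}. So \eqref{eq:IM} passes to the limit.
\end{proof}

\subsection{Imitating the lowest interim type}

For $t \geq 2$, let $\Phi_t \colon \mathbf{R} \to [0,1]$ be weakly increasing and left-continuous, with $\Phi_t(z) > 0$ if and only if $z > c$. Write $\Phi_t(z+)$ for its right limit. For a number $\lambda$, consider the bounds
\begin{equation} \label{eq:bounds}
 \Phi_t(V_t - \lambda I_t) \leq q_t \leq \Phi_t \big( (V_t - \lambda I_t)+ \big)
 \quad \text{for all $t \geq 2$ with $\delta_t > 0$.}
\end{equation}

\begin{lem} \label{res:key}
Fix $v$, $\lambda > 0$, and a sequence $w_k \to \lV$ in $(\lV, \bar V)$. Suppose that \eqref{eq:bounds} holds almost surely conditional on $v$, and also conditional on each $(v, w_k)$. Suppose that
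\begin{equation} \label{eq:vanish}
 \g_2(v, w_k) \g_3(w_k, y) \to 0 \quad \text{for almost every $y$.}
\end{equation}
Then for each $w$ in $(\lV, c)$, inequality \eqref{eq:IM} fails at $\hat w = w_k$ for all large $k$.
\end{lem}

\begin{proof}
Let $D^*(y) = \E [ \sum_{t \geq 3} \delta_t I_{3,t} \Phi_t(V_t) \mid V_3 = y ]$, and define
\[
 A = \int_{\lV}^{w} \! \int b_3(y|z) D(z,y) \de y \de z,
 \qquad
 A^* = \int_{\lV}^{w} \! \int b_3(y|z) D^*(y) \de y \de z .
\]
Since $\Phi_t(V_t) \leq \one \{ V_t > c \}$ and $I_{2,t}$ is the derivative of $u_{2,t}$,
\[
 A^* \leq \int_{\lV}^{w} \E \Big[ \sum_{t \geq 3} \delta_t I_{2,t} \one \{ V_t > c \} \Bigm| V_2 = z \Big] \de z
 \leq \sum_{t \geq 3} \delta_t \E [ (V_t - c)_+ \mid V_2 = w ] < \infty .
\]

We claim that $A < A^*$. Since $\lambda I_t > 0$, the upper bound in \eqref{eq:bounds} gives $\delta_t q_t \leq \delta_t \Phi_t(V_t)$ almost surely. Choose $t \geq 3$ with $\delta_t > 0$. For each $z$, the set of $(V_3, \ldots, V_t)$ on which $V_t - \lambda I_t < c < V_t$ is open. It is nonempty, because $I_t$ is continuous and is positive at $V_t = c$. So it has positive probability. On this set, $q_t = 0 < \Phi_t(V_t)$ almost surely. The claim follows.

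After the reports $(v, w_k)$, we have $I_t = \g_2(v, w_k) \g_3(w_k, y) I_{3,t}$ for $t \geq 3$. Given $V_3 = y$, the distribution of later types does not depend on $k$. By \eqref{eq:vanish}, the lower bound in \eqref{eq:bounds}, left-continuity, and Fatou's lemma,
\[
 \liminf_k D(w_k, y) \geq D^*(y) \quad \text{for almost every $y$.}
\]
A second application of Fatou's lemma gives
\[
 \liminf_k \int_{w_k}^{w} \! \int b_3(y|z) D(w_k, y) \de y \de z \geq A^* .
\]
Finally, \eqref{eq:bounds} implies that $\delta_2 q_2(v,z) = 0$ for almost every $z < c$. So at $\hat w = w_k$, the limit superior of the left side of \eqref{eq:IM} is at most $A - A^* < 0$.
\end{proof}

\subsection{Proof of Proposition~\ref{res:foa}}

Suppose that $\Pi = \bar \Pi$. Then the rule $q$ of Lemma~\ref{res:limit} maximizes virtual surplus almost surely at every date with positive weight. Fix an agent $i$ who satisfies \ref{it:R}, and let
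\[
 \Phi_t(z) = \Prob \big( c < z \text{ and } \psi_{jt} < z \text{ for all } j \neq i \big).
\]
This function is weakly increasing and left-continuous. For $t \geq 2$, it is positive exactly when $z > c$, since all rivals' types are below $c$ with positive probability. By independence, the reduced form of agent $i$ satisfies \eqref{eq:bounds} almost surely, with $\lambda = \eta(v)$.

Call $(v, \hat w)$ \emph{good} if \eqref{eq:IM} holds for all $w$ and \eqref{eq:bounds} holds almost surely, both conditional on $v$ and conditional on $(v, \hat w)$. Almost every pair is good. By Fubini's theorem, we can choose numbers $\xi_k \downarrow 0$ such that, with
\[
 w_k(v) = H_2^{-1}(\xi_k | v),
\]
the pair $(v, w_k(v))$ is good for every $k$ and almost every $v$. By common support, $w_k(v) \to \lV$ for every $v$ in $[\lv, \bar v]$.

It remains to verify \eqref{eq:vanish}. We have $w_k'(v) = \g_2(v, w_k(v))$, so for each $y$,
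\begin{equation} \label{eq:telescope}
 \int_{\lv}^{\bar v} \g_2(v, w_k(v))\, b_3(y | w_k(v)) \de v = H_3(y | w_k(\lv)) - H_3(y | w_k(\bar v)).
\end{equation}
The function $H_3(y | \cdot)$ is monotone and bounded, so it has a limit at $\lV$. Thus the right side of \eqref{eq:telescope}, which lies in $[0,1]$, converges to $0$. Integrate against any positive probability density in $y$. The nonnegative integrand converges to $0$ in $L^1$, so along a subsequence it converges to $0$ for almost every $(v,y)$. By \ref{it:R}, we may divide by $h_3(y | w_k(v))$. This gives \eqref{eq:vanish} for almost every $v$.

For almost every $v$, then, all the hypotheses of Lemma~\ref{res:key} hold with $\lambda = \eta(v) > 0$. Its conclusion contradicts the goodness of $(v, w_k(v))$. Hence $\Pi < \bar \Pi$. An incentive compatible mechanism that maximized virtual surplus would earn $\bar \Pi$ after normalization, so none exists.

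\subsection{Proof of Proposition~\ref{res:irrelevance}}

Write $u_t = u_{1,t}$. By \ref{it:S}, each $u_t$ is twice continuously differentiable on the closed unit cube. With observable shocks, a \emph{contract} is a list $\chi = (\chi_1, \ldots, \chi_T)$, where $\chi_t$ is a $[0,1]$-valued function of $(s_2, \ldots, s_t)$. Its gross value and surplus are
\[
 B(\chi, v) = \E \sum_t \delta_t u_t(v,s) \chi_t(s),
 \qquad
 S(\chi, v) = \E \sum_t \delta_t [ u_t(v,s) - c ] \chi_t(s).
\]
Both extend linearly to all bounded $\chi$. Primes denote derivatives in $v$. There is a constant $K$ such that $|B''(\chi, v)| \leq K \sup |\chi|$. For the contract $\one$ that always sells, $B(\one, \cdot) = m_1$, and $m_1' \geq \mu$ on $[0,1]$ for some $\mu > 0$.

A \emph{benchmark mechanism} gives each type $v$ a contract $\chi^v$ and a payoff $U(v) \geq 0$ such that the slack
\[
 \sigma(v, \hat v) = U(v) - U(\hat v) - B(\chi^{\hat v}, v) + B(\chi^{\hat v}, \hat v)
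\]
is nonnegative. Its profit is $\int [ S(\chi^v, v) - U(v) ] \de F(v)$, and $\obs$ is the supremum of this profit. When $U$ is continuous, it is enough that $\sigma(\cdot, \hat v) \geq 0$ for almost every $\hat v$.\footnote{Give each exceptional type a weak cluster point of the contracts of nonexceptional types converging to it. The constraints pass to the limit, and profit is unchanged.}

Suppose for a contradiction that $\Pi = \obs$. Take the rule $q$ from Lemma~\ref{res:limit}, defined everywhere as the pointwise limit superior of the sequence. Incentive compatibility at date $T$ makes each date-$T$ allocation in the sequence weakly increasing in the last report, so the same is true of $q_T$. Define
\[
 \chi_t^v(s) = q_t \big( u_1(v,s), \ldots, u_t(v,s) \big),
 \qquad
 U(v) = \int_0^v B'(\chi^z, z) \de z .
\]
This pair has profit $\Pi$.

\medskip \noindent \emph{Step 1: The constraints are slack.}
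Fix $\hat v$. Given $s_2, \ldots, s_{T-1}$, let
\[
 Q(y) = q_T \big( u_1(\hat v, s), \ldots, u_{T-1}(\hat v, s), y \big).
\]
In each mechanism of the sequence, type $v$ could send the reports of type $\hat v$ through date $T - 1$ and then report truthfully at date $T$. Applying Lemma~\ref{res:envelope} at date $T$ and passing to the limit, we get, for almost every $\hat v$ and all $v$,
\begin{equation} \label{eq:double}
 \sigma(v, \hat v) \geq \delta_T \E \int_{u_T(\hat v, s)}^{u_T(v,s)} [ Q(y) - Q(u_T(\hat v, s)) ] \de y .
\end{equation}
Let $\nu$ be the Stieltjes measure of $Q$ on $(0,1)$. For almost every $s_T$, the integral in \eqref{eq:double} equals the $\nu$-integral of $|u_T(v,s) - p|$ over the points $p$ between $u_T(\hat v, s)$ and $u_T(v,s)$.

Put $x = u_{T-1}(v,s)$, $\hat x = u_{T-1}(\hat v, s)$, and $\bar h = \max h_T$. A point $p$ lies between $u_T(\hat v, s)$ and $u_T(v,s)$ exactly when $s_T$ lies between $H_T(p | \hat x)$ and $H_T(p|x)$. Also, $|u_T(v,s) - p| \geq |s_T - H_T(p|x)| / \bar h$. So the expectation over $s_T$ of the integral in \eqref{eq:double} is at least
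\[
 \frac{1}{2 \bar h} \int [ H_T(p|x) - H_T(p | \hat x) ]^2 \de \nu(p).
\]
Let $\underline b(p) = \min_z b_T(p|z)$ and $\underline I(s) = \min_z \partial u_{T-1}(z,s) / \partial z$. These are positive for interior $p$ and $s$, and $|H_T(p|x) - H_T(p | \hat x)| \geq \underline b(p) \underline I(s) |v - \hat v|$. Therefore
\begin{equation} \label{eq:slack}
 \sigma(v, \hat v) \geq \kappa(\hat v) (v - \hat v)^2,
 \qquad
 \kappa(\hat v) = \frac{\delta_T}{2 \bar h} \E \Big[ \underline I(s)^2 \int \underline b(p)^2 \de \nu(p) \Big].
\end{equation}
In particular, $(\chi, U)$ is a benchmark mechanism. It is optimal because $\Pi = \obs$. Note that $\kappa(v) = 0$ if and only if $\chi_T^v$ almost surely does not depend on $s_T$.

\medskip \noindent \emph{Step 2: $\kappa > 0$ almost everywhere.}
Suppose that $N = \{ v : \kappa(v) = 0 \}$ has positive measure. Fix a small $\e > 0$. For $v$ in $N$, let $\chi^v + d^v$ be the contract obtained from $\chi^v$ by setting the date-$T$ allocation to $0$ when $s_T < \e$ and to $1$ when $s_T > 1 - \e$. For other $v$, let $d^v = 0$. If $\e$ is small, then $u_T < c/2$ on the first event and $u_T > (1 + c)/2$ on the second. Since $\chi_T^v$ does not depend on $s_T$,
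\begin{equation} \label{eq:gain}
 S(d^v, v) \geq \delta_T \, \e \min \{ c, 1 - c \} / 2 \quad \text{for $v$ in $N$.}
\end{equation}
When $s_T$ is $0$ or $1$, common support makes $u_T$ constant in $v$, so its first two derivatives in $v$ vanish. These derivatives are uniformly continuous. Hence there is a positive $r = o(\e)$ such that $|B'(d^{\hat v}, v)| \leq r$ and $|B''(d^{\hat v}, v)| \leq r$ for all $v$ and $\hat v$.

Let $\zeta(v) = -B'(d^v, v)/m_1'(v)$ and $e^v = d^v + \zeta(v) \one$. Then $|\zeta| \leq r/\mu$ and $B'(e^v, v) = 0$. Also, $|B''(e^v, \cdot)| \leq L r$, where $L = 1 + K/\mu$. Put $g(v) = (1 + 2v)/4$ and $\alpha = \max \{ 2L, 4 \}\, r/\mu$, and define
\[
 \tilde \chi^v = (1 - \alpha)(\chi^v + e^v) + \alpha g(v) \one,
 \qquad
 \tilde U(v) = (1 - \alpha) U(v) + \alpha \int_0^v g(z) m_1'(z) \de z .
\]
For small $\e$ we have $\alpha < 1$. Since $|\zeta| \leq \alpha/4$ and $1/4 \leq g \leq 3/4$, each $\tilde \chi^v$ takes values in $[0,1]$. The new slack is
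\begin{align*}
 \tilde \sigma(v, \hat v)
 &= (1 - \alpha) \big[ \sigma(v, \hat v) - B(e^{\hat v}, v) + B(e^{\hat v}, \hat v) \big] + \alpha \int_{\hat v}^{v} [ g(z) - g(\hat v) ] m_1'(z) \de z \\
 &\geq ( \alpha \mu / 4 - L r / 2 ) (v - \hat v)^2 \geq 0 .
\end{align*}
Profit changes by $(1 - \alpha) \int_N S(d^v, v) \de F(v) + O(r)$. By \eqref{eq:gain}, this is positive for small $\e$, contrary to optimality.

\medskip \noindent \emph{Step 3: Almost every contract maximizes a virtual surplus.}
Fix $v$ with $\kappa(v) > 0$. Then $0 < B'(\chi^v, v) < m_1'(v)$, because $I_t = \partial u_t / \partial v$ is almost surely positive. So we can choose $\lambda(v)$ in $\mathbf{R}$ and $\beta(v)$ in $[0,1]$ such that the contract
\[
 \bar \chi_t^v = \one \{ u_t - \lambda(v) I_t > c \} + \beta(v) \one \{ u_t - \lambda(v) I_t = c \}
\]
satisfies $B'(\bar \chi^v, v) = B'(\chi^v, v)$. Indeed, take $\lambda(v)$ to be the appropriate quantile of $(u_t - c)/I_t$ under the finite measure on pairs $(t,s)$ with density $\delta_t I_t$. This choice is measurable in $v$. The contract $\bar \chi^v$ maximizes $S(\cdot, v) - \lambda(v) B'(\cdot, v)$, so $S(\bar \chi^v, v) \geq S(\chi^v, v)$.

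Suppose that this inequality is strict on a set of positive measure. Then it is strict on a set of positive measure where $\kappa \geq \kappa_0$, for some $\kappa_0 > 0$. On that set, replace $\chi^v$ by $(1 - \alpha) \chi^v + \alpha \bar \chi^v$, and leave $U$ unchanged. Since the two contracts have the same slope at $v$, the slack of a deviation to a modified type $\hat v$ falls by at most $\alpha K (v - \hat v)^2 / 2$. Other deviations are unaffected. By \eqref{eq:slack}, the constraints hold for small $\alpha > 0$. Profit rises, which is a contradiction.

Thus $\chi^v$ maximizes $S(\cdot, v) - \lambda(v) B'(\cdot, v)$ for almost every $v$. That is, almost surely conditional on $v$,
\begin{equation} \label{eq:threshold}
 \one \{ V_t - \lambda(v) I_t > c \} \leq q_t \leq \one \{ V_t - \lambda(v) I_t \geq c \}
 \quad \text{whenever $\delta_t > 0$.}
\end{equation}

\medskip \noindent \emph{Step 4: $\lambda = 0$ almost everywhere.}
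Fix $v$ such that \eqref{eq:threshold} holds and, for almost every $\hat w$, inequality \eqref{eq:IM} holds for all $w$. Almost every $v$ has these properties. Condition \eqref{eq:threshold} gives \eqref{eq:bounds} with $\Phi_t(z) = \one \{ z > c \}$. By \ref{it:S}, $\g_3$ is bounded, and $\g_2(v,w) \to 0$ as $w \to 0$ or $w \to 1$. So \eqref{eq:vanish} holds along every sequence $w_k \to 0$. Choosing this sequence outside a null set, Lemma~\ref{res:key} shows that $\lambda(v)$ cannot be positive.

Now replace every $V_t$ by $1 - V_t$, every $q_t$ by $1 - q_t$, and $c$ by $1 - c$. The reflected process satisfies \ref{it:S} and has the same impulse responses along corresponding paths. Inequality \eqref{eq:IM} is preserved, because the allocation differences and the orientation of the outer integral both change sign. Condition \eqref{eq:threshold} is preserved with $-\lambda(v)$ in place of $\lambda(v)$. By the same argument, $\lambda(v)$ cannot be negative.

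\medskip \noindent \emph{Step 5: Efficient trade is not optimal.}
By Step 4, $\Pi$ is the expected virtual surplus of the rule $q_t = \one \{ V_t > c \}$. Consider instead an entry fee, followed by a posted price of $c$ at each date $t < T$ and of $c + \e$ at date $T$. This mechanism is incentive compatible with private shocks. If the fee leaves the lowest initial type with zero, then its profit exceeds $\Pi$ by
\begin{multline*}
 \delta_T \E \big[ (\eta(v) I_T - V_T + c) \one \{ c < V_T \leq c + \e \} \big] \\
 = \e \, \delta_T \E \big[ \eta(v) I_{T-1} b_T(c | V_{T-1}) \big] + o(\e).
\end{multline*}
This is positive for small $\e$, contrary to the definition of $\Pi$. Hence $\Pi < \obs$.

\subsection{Proof of Proposition~\ref{res:solution}}

Write $q$ for $q_3$. Expected virtual surplus equals
\begin{equation} \label{eq:objective}
 \iiint (1 - F(v))\, b_3(y) J(v,w,y)\, q(v,w,y) \de y \de w \de v .
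\end{equation}
By hypothesis, $J$ is strictly increasing in $y$. For $y > c$, it is weakly increasing in $v$, since $h_2/\eta = b_2/(\eta \g_2)$. For $y \leq c$, it is negative at all interior $w$, so $a(v,y) = 1$. Thus $a$ is weakly decreasing in both arguments, and $q^* = \one \{ w > a(v,y) \}$ is weakly increasing in all three. We extend $q^*$ monotonically to the boundary values of $v$ and $y$.

First we show that $q^*$ is implementable. Construct the payments backward. At dates $3$, $2$, and $1$, the payoff from a given report and truthful continuation is affine in the agent's current type. The respective slopes are
\[
 q^*, \qquad \int b_3(y) q^* \de y, \qquad \iint b_2(w) b_3(y) q^* \de y \de w .
\]
Each slope is weakly increasing in the current report. So at each date the usual static payment rule makes truthful reporting optimal. At date $3$, this rule is an option to buy at the threshold valuation.

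Next, take any incentive compatible $q$, and fix $v$. Let $X(w) = \int b_3(y) q(v,w,y) \de y$. Inequality \eqref{eq:IM} reads $\int_{\hat w}^w [ X(z) - X(\hat w) ] \de z \geq 0$. Adding this to the same inequality with $w$ and $\hat w$ exchanged shows that $X$ is weakly increasing. Define $p(w)$ by $\int_{p(w)}^1 b_3(y) \de y = X(w)$, so that $p$ is weakly decreasing. Since $J$ is increasing in $y$, replacing $q$ by $\one \{ y > p(w) \}$ weakly raises the integral over $y$ in \eqref{eq:objective}. For each $y$, the new rule sells to an upper interval of interim types. The integral of $J(v, \cdot, y)$ over any such interval is at most its integral over $(a(v,y), 1]$. Hence $q^*$ is optimal.

To establish pooling, fix $v$ in $(0,1)$. Since $J(v,w,c) = -b_2(w)$, there is an $\e > 0$ such that $\int_a^{1/2} J(v,w,c + \e) \de w < 0$ for all $a \leq 1/4$. So $a(v,y) > 1/4$ whenever $y \leq c + \e$. Since $b_2(0) = 0$, there is a $w^*$ in $(0, 1/4)$ such that $J(v,w,c + \e) > 0$ for all $w \leq w^*$. So if $y \geq c + \e$, the cutoff $0$ is strictly better than every cutoff in $(0, w^*]$. Thus $a(v,y)$ never lies in $(0, w^*]$. For $w$ in $(0, w^*)$, it follows that $q^* = \one \{ a(v,y) = 0 \}$. This rule does not depend on $w$, and its threshold $p^*$ is at least $c + \e$.

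Finally, consider the example in the text, where $b_t(y) = 2 \rho y (1 - y)$. The hypotheses hold because
\begin{align*}
 \frac{h_2(w|v)}{\eta(v)} &= h_2(w|0) + h_2(w|1) \frac{v}{1 - v}, \\
 \frac{y - c}{\g_3(w,y)} &= \frac{1}{2 \rho} \Big[ h_3(0|w) \frac{y - c}{y} + h_3(1|w) \frac{y - c}{1 - y} \Big].
\end{align*}
Put $y = c + 4 \rho^2 c (1 - c)(1 - v) \xi$. As $\rho \to 0$, we have $J/(2\rho) \to \xi - w(1 - w)$, uniformly over $w$ and bounded $\xi$. In the limit problem, the optimal cutoff decreases continuously from $1$ to $3/4$ as $\xi$ rises from $0$ to $3/16$, and then it jumps to $0$. For small $\rho$ and for $\xi$ near $3/16$, the function $J$ is positive on a fixed neighborhood of $w = 0$, so the cutoff is either exactly $0$ or close to $3/4$. Hence the bottom pool converges to the interval from $0$ to $3/4$.

\end{document}
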